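# Universal Compression of Arbitrary Pieces: Context-Tree Weighting Asymptotically Dominates Lempel–Ziv 78

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a stationary context model compresses data assembled from arbitrary pieces. We prove that unbounded-depth context-tree weighting (CTW) comes within $o(n)$ bits of any dictionary coder with $o(n)$ pieces and $o(n)$ dictionary nodes. This holds on **every** string of length $n$, even if that coder is given its dictionary and word probabilities for free. Consequently, the asymptotic compression ratio of CTW is at most that of the 1978 Lempel–Ziv algorithm (LZ78) on every individual sequence. The excess code length of CTW over LZ78 is always $O(n(\log\log n)^{3/2}/\sqrt{\log n})$, and it is $\Omega(n/\sqrt{\log n})$ on some binary strings. Variable depth is essential: a fixed-order Krichevsky–Trofimov estimator can lose $\Omega(n)$ bits to LZ78, even with its order chosen in hindsight.

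## 1 Introduction

Data is often assembled from pieces, such as the files of an archive or the words of a text. A dictionary coder represents these pieces explicitly. A context model never marks a boundary, and predicts each symbol from the preceding ones by a time-invariant rule. It is natural to ask how much is lost by ignoring the boundaries.

Vellambi, Cameron and Hutter [1] considered a fixed number of long i.i.d. pieces. They showed that the Krichevsky–Trofimov (KT) estimator [2] of slowly growing order, and hence CTW [3, 4], almost surely loses only $o(n)$ bits. They left worst-case and uniform guarantees open, and raised the wider question of how CTW behaves on non-stationary data. A demanding benchmark for this question is LZ78 [5]. It creates up to order $n/\log n$ pieces, chooses them from the data, and assumes no law inside them.

The classical comparisons run in the opposite direction. Ziv's inequality and its refinements [5, 6, 7] bound the cost of a parsing by that of a Markov model of small order. On the side of context models, Feder, Merhav and Gutman [8] showed that Markov predictors of growing order match every fixed finite-state predictor, and Ziv and Merhav [9] studied prediction relative to context trees of sublinear size. Ziv [10] showed that context-tree coding essentially attains what universal schemes can achieve on consecutive finite blocks of a sequence. To our knowledge, none of these results bounds CTW by LZ78 string by string.

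Finite-state theory cannot supply such a bound, because LZ78 can beat every finite-state compressor. It compresses some normal sequences [11]. It also attains the entropy rate of the non-stationary source of Sagan et al. [12], on which all finite-state models fall short. Jordon and Moser [13] constructed a sequence that the context model PPM\* compresses and LZ78 does not. These examples leave open the possibility that the two families are incomparable.

In this work, we prove a reverse form of Ziv's inequality for CTW. It applies to every parsing of every string, and it implies that LZ78 never has an asymptotic advantage in compression ratio. We also determine the largest finite-length advantage of LZ78 up to a power of $\log\log n$.

The proof borrows the fixed-share mixture of Herbster and Warmuth [14] and the covering of intervals by dyadic blocks, as used in [15]. It also uses a relaxed form of the PPM\* rule [16] of predicting from the shortest deterministic context. The idea that a longer context can replace a hidden state comes from [1, 8]. The difficulty here is to make that replacement with a tree of only $o(n)$ nodes.

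Section 2 fixes the notation and states the problem. Section 3 contains the main results, their proofs and some consequences. The supporting lemmas are proved in Section 4.

## 2 Notation and Problem Setup

The alphabet $\mathcal A$ has $d\ge2$ symbols, logarithms are binary, and $C$ denotes a constant that depends only on $d$ and may change from line to line. The empty word is $\varnothing$. Every word counts as a prefix and a suffix of itself. A set of words is *suffix-closed* if it contains all suffixes of its members, and *factor-closed* if it contains all their substrings. A *past* is a left-infinite string.

**Definition 1.** *Extend $x\in\mathcal A^n$ periodically in both directions, and let $z_t:=\cdots x_{t-2}x_{t-1}$. The count $N(w)$ of a word $w$ is the number of $t\in\{1,\dots,n\}$ for which $w$ is a suffix of $z_t$.* ∎

Thus $N(\varnothing)=n$ and $\sum_aN(wa)=\sum_aN(aw)=N(w)$. If no word of a set is a suffix of another, then the counts of its words sum to at most $n$. The same holds for prefixes.

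**Definition 2.** *A parsing of $x$ is a decomposition $x=w_1\cdots w_m$ into nonempty pieces. Its self-information is*

$$I:=\sum_{i=1}^m\log\frac n{N(w_i)}.\tag{1}$$

*Its width $S$ is the largest size of a set of prefixes of pieces in which no word is a suffix of another.* ∎

The width is at most the number of distinct nonempty prefixes of pieces, which is the size of the dictionary trie. It is also at most $n/K$ if every piece occurs at least $K$ times in $x$.

### 2.1 The Context-Tree Weighting Distribution

Let $p_\theta$ be the i.i.d. law with marginal $\theta$. The KT distribution $P_{KT}$ is the mixture of the $p_\theta$ under the Dirichlet$(\frac12,\dots,\frac12)$ prior. We use the following standard bound [2], in the form quoted in [1].

**Theorem 1.** *For every $\theta$ and every nonempty word $y$,*

$$\log\frac{p_\theta(y)}{P_{KT}(y)}\le\frac{d-1}2\log|y|+\log d.\tag{2}$$

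A finite suffix-closed set $G$ is the set of internal nodes of a context tree. Its set of *leaves* $\partial G$ consists of the words outside $G$ whose proper suffixes all lie in $G$. We have $|\partial G|=(d-1)|G|+1$, and every past ends in exactly one leaf.

For coding purposes, $x$ is preceded by infinitely many copies of a fixed symbol. Let $x[s]$ be the subsequence of symbols of $x$ whose padded past ends in $s$. Fix a depth $D\ge n$, and toss an independent fair coin for each word shorter than $D$. Let $\mathbf G$ be the set of those words all of whose suffixes show heads. The **CTW distribution** and its code length are

$$P_{CTW}(x):=\mathbb E\prod_{s\in\partial\mathbf G}P_{KT}(x[s]),\qquad L_{CTW}(x):=-\log P_{CTW}(x).\tag{3}$$

This is the depth-$D$ algorithm of [3]. Padded pasts that agree in their last $n$ symbols are identical, so (3) does not depend on $D\ge n$. It therefore defines a single strongly sequential code of unbounded depth. Replacing $\mathbf G$ by the set of all words shorter than $k$ gives the **$k$-KT distribution** $P_k$, with code length $L_k$.

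**Definition 3.** *Let $G$ be finite, nonempty and suffix-closed, and let $G(z)$ be the longest suffix of $z$ in $G$. A $G$-predictor assigns to each past $z$ a distribution $q(\cdot|z)$ on $\mathcal A$ that depends only on $G(z)$. Its loss on a set $J$ of positions is*

$$\operatorname{loss}(q,J):=\sum_{t\in J}-\log q(x_t|z_t)\in[0,\infty].$$ ∎

We will use two simple facts. If $G\subseteq G'$, then $G'(z)$ determines $G(z)$. If $G$ is factor-closed, then for every word $y$,

$$G(zy)\text{ is the longest suffix of }G(z)y\text{ that lies in }G.\tag{4}$$

### 2.2 Problem Statement

LZ78 parses $x$ from left to right. Each piece is the shortest nonempty word that is not already a piece, except that the last piece may be a repetition. If there are $m$ pieces, the code length is

$$L_{LZ}(x):=\sum_{i=1}^m\lceil\log(di)\rceil=m\log m+O(m),\tag{5}$$

and $m\le Cn/\log n$ [5].

We ask whether $L_{CTW}(x)\le I+o(n)$ holds uniformly over all strings and all parsings with $m,S=o(n)$. In particular, we ask whether $\max_{x\in\mathcal A^n}\big(L_{CTW}(x)-L_{LZ}(x)\big)\le o(n)$, and if so, at what rate.

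## 3 Main Result

Write $\delta(\sigma):=\sqrt\sigma\,(\log(2/\sigma))^{3/2}$.

**Theorem 2 (Main theorem).** *Let $x\in\mathcal A^n$ have a parsing $w_1\cdots w_m$ of width $S$, and let $\sigma\in(0,1]$ satisfy $m,S\le\sigma n$. Then*

$$L_{CTW}(x)\le\sum_{i=1}^m\log\frac n{N(w_i)}+Cn\,\delta(\sigma).\tag{6}$$

*Consequently, for every probability distribution $R$ on words,*

$$L_{CTW}(x)\le\sum_{i=1}^m\log\frac1{R(w_i)}+Cn\,\delta(\sigma).\tag{7}$$

**Theorem 3.** *(a) For $n\ge4$ and every $x\in\mathcal A^n$ with $m$ LZ78 pieces,*

$$L_{CTW}(x)-L_{LZ}(x)\le C\sqrt{mn}\Big(\log\frac{2n}m\Big)^{3/2}\le C\,\frac{n(\log\log n)^{3/2}}{\sqrt{\log n}}.\tag{8}$$

*(b) There are binary strings of lengths $n\to\infty$ with*

$$L_{CTW}(x)-L_{LZ}(x)\ge\Big(\frac16-o(1)\Big)\frac n{\sqrt{\log n}}.\tag{9}$$

*(c) There are binary strings of lengths $n\to\infty$ with $\min_kL_k(x)\ge L_{LZ}(x)+n/30$.*

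We first explain the idea behind Theorem 2. Let $u_t$ be the part of the current piece that precedes position $t$. By telescoping,

$$I=\sum_{t=1}^n\log\frac{N(u_t)}{N(u_tx_t)}.\tag{10}$$

So $I$ is the loss of a predictor that is told where each piece begins. A context model can try to infer the beginning by looking $j$ symbols further back, but this multiplies its size by $d^j$. For a dictionary with $n/\log n$ nodes, that is affordable only where $N(u_t)$ is very large.

Smaller counts have a compensating property. The count at least halves whenever the piece departs from its most frequent continuation, so the rest of the piece consists of a few predictable runs. A small tree can recognize these runs as long as the counts remain moderately large. For the smallest counts, we stop reading the past as soon as the next symbol is nearly determined. Only few words fail this stopping test, which keeps the tree small.

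**Proof of Theorem 2.** Lemma 1, applied to the uniform predictor, gives $L_{CTW}(x)\le C_0n$ for a constant $C_0$. We may therefore assume that $I\le C_0n$ and that $\sigma$ is smaller than a suitable constant depending on $d$.

*Step 1: Parameters and types of positions.* Let $\lambda:=\max\{1/\sigma,\log n\}$, so that $\lambda\le n$. Choose the integer $r$ such that $\Lambda:=2^r\in[\lambda^2,2\lambda^2)$, and set

$$j:=\Big\lceil\sqrt{\lambda/\log\lambda}\Big\rceil,\qquad M_0:=\Lambda^5,\qquad M_1:=d^jM_0,\qquad\varepsilon:=\sqrt{\frac{\log\lambda}\lambda}.\tag{11}$$

Cut each piece after every $\Lambda$ symbols. This adds at most $n/\Lambda$ pieces, each contributing at most $\log n$ to (1). The first fragment of a piece contributes no more than the whole piece did. The new parsing thus has at most $2\sigma n$ pieces, and its self-information satisfies

$$I^*\le I+n/\lambda.\tag{12}$$

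From now on, pieces and the words $u_t$ refer to the new parsing. Each $u_t$ is shorter than $\Lambda$ and is a suffix of a prefix of an original piece.

Call position $t$

- *frequent* if $N(u_t)\ge M_1$,
- *intermediate* if $M_0\le N(u_t)<M_1$,
- *rare* if $N(u_t)<M_0$.

Within a piece, the three types occur in this order.

Let $m'$ be the number of pieces containing a position that is not frequent. We claim that

$$m'\le Cn/\lambda.\tag{13}$$

If $\lambda=1/\sigma$, this is immediate. Otherwise $\lambda=\log n$ and $\log M_1=O(\sqrt\lambda)\le\frac12\log n$. Each of the $m'$ pieces then contributes at least $\frac12\log n$ to $I^*\le Cn$, which proves (13).

For a word $w$, let $\hat a(w)$ be a symbol $a$ that maximizes $N(wa)$, with ties broken by a fixed order. Call an intermediate position $t$ a *miss* if $x_t\ne\hat a(u_t)$. At a miss, $N(u_tx_t)\le N(u_t)/2$. Since every prefix of a piece has count at least one, a piece has at most $\log M_1$ misses. A *run* is a maximal interval of intermediate positions of one piece that contains no miss.

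Let $J_1$ be the set of frequent positions, and let $J$ be the union of $J_1$ and all runs. A maximal interval of $J$ either ends at $n$, or is followed by a miss or by the first rare position of a piece. Hence the number of runs and the number of maximal intervals of $J$ are each at most

$$\nu:=1+m'(1+\log M_1)\le\frac{Cn}{\sqrt{\lambda\log\lambda}}.\tag{14}$$

*Step 2: Predicting on $J$.* Lemmas 3 and 4 provide a suffix-closed set $G_2$ with $|G_2|\le\max\{1,6n/\Lambda\}$ and a $G_2$-predictor $q_2$ such that

$$\operatorname{loss}(q_2,J)\le I^*+\frac{nr}j+2\sigma n\log\frac2\sigma+(r+1)\Big(5\nu r+\frac{4n}\Lambda\Big).$$

By (11) and (14), the second and fourth terms are $O(n\lambda^{-1/2}(\log\lambda)^{3/2})$. This expression decreases for large $\lambda$, and $\lambda\ge1/\sigma$. Together with (12), this gives

$$\operatorname{loss}(q_2,J)\le I+Cn\,\delta(\sigma).\tag{15}$$

*Step 3: Nearly deterministic contexts.* Put $\kappa:=\sigma^{-1/2}$ and $\mu(w):=N(w)-N(w\hat a(w))$. Call $w$ *settled* if

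$$\mu(w)\le\varepsilon N(w)+\kappa.\tag{16}$$

Let $U$ be the set of words that have no settled suffix. It is suffix-closed.

Each $w\in U$ has $\mu(w)>\kappa$, so $N(wa)>\kappa/d$ for at least two symbols $a$. Thus $w$ is a branching node of the *prefix* tree formed by all words of count greater than $\kappa/d$. That tree has fewer than $dn/\kappa$ nodes on each level, and each of its branching nodes adds one to the size of its largest set of pairwise prefix-incomparable words. Such a set also has fewer than $dn/\kappa$ members, because their counts sum to at most $n$. Therefore

$$|U|\le dn\sqrt\sigma.\tag{17}$$

Every leaf in $\partial U$ is settled. Call a leaf *marked* if it is a suffix of some $u_t$. For each marked leaf, choose a prefix of an original piece that ends in it. Two distinct leaves cannot be suffixes of the same word. Hence the chosen prefixes are distinct, and none is a suffix of another. There are therefore at most $S$ marked leaves.

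*Step 4: The final predictor.* If $z$ ends in a marked leaf $s$, let $q(\cdot|z)$ put all its mass on $\hat a(s)$. Otherwise let $q(\cdot|z):=q_2(\cdot|z)$. This is a $G_3$-predictor for $G_3:=G_2\cup U\cup\partial U$, and $|G_3|\le Cn\sqrt\sigma$.

Let $E$ be the set of positions of the following three kinds.

1. Positions $t$ for which $z_t$ ends in a marked leaf $s$ and $x_t\ne\hat a(s)$. By (16), their number is $\sum_{s\text{ marked}}\mu(s)\le\varepsilon n+\kappa S\le\varepsilon n+n\sqrt\sigma$.
2. The misses. There are at most $\nu$ of them.
3. Rare positions $t$ for which the leaf of $z_t$ is unmarked.

At a position of the third kind, $u_t$ is not settled. If it were, its shortest settled suffix would be the leaf of $z_t$, and that leaf would be marked. Hence

$$N(u_tx_t)\le N(u_t)-\mu(u_t)<(1-\varepsilon)N(u_t).$$

A piece therefore has at most $\varepsilon^{-1}\ln M_0$ such positions. By (11) and (13), their total number is at most $C\varepsilon n$.

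Since $\varepsilon\le\sqrt{\sigma\log(1/\sigma)}$, we conclude that

$$|G_3|+|E|\le Cn\sqrt{\sigma\log(1/\sigma)}.\tag{18}$$

At a position outside $E$, either $q$ has zero loss, or the position lies in $J$ and $q=q_2$ there. The loss of $q$ outside $E$ is thus at most $\operatorname{loss}(q_2,J)$. Lemma 1, (15) and (18) now give (6).

To obtain (7), let $m_w$ be the number of original pieces equal to $w$. Since $N(w)\ge m_w$, Gibbs' inequality gives

$$I\le\sum_i\log\frac m{m_{w_i}}+m\log\frac nm\le\sum_i\log\frac1{R(w_i)}+Cn\sqrt\sigma.$$ ∎

**Proof of Theorem 3.** (a) Every nonempty prefix of an LZ78 piece is itself a piece, so $S\le m$. Also $I\le m\log m+m\log(n/m)$. Apply (6) with $\sigma=m/n$, and use (5) and $m\le Cn/\log n$.

(b) Take $K=\lceil\sqrt b\rceil$ in Lemma 5. Then $n\sim3bm$ and $\log n\sim b$, so $mK/2\sim n/(6\sqrt{\log n})$.

(c) This is Lemma 6. ∎

We close the section with some consequences.

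- **Compression ratios.** By (8), on every infinite sequence the lower and upper limits of $L_{CTW}(x_{1:n})/n$ are at most the corresponding limits for LZ78. CTW therefore attains the entropy rate of every source, stationary or not, on which LZ78 does. One example is the LZ78 source with a full-support prior, for which $L_{LZ}/n$ tends almost surely to the entropy rate [12, Thm. III.1 and Remark VI.1].

- **The dominance is strict.** In the spirit of [13], repeat a binary de Bruijn cycle of order $k$ exactly $K=\lceil\sqrt k\rceil$ times. Lemma 1 gives $L_{CTW}=O(2^k\log K)=o(n)$. The first $k$ symbols of an LZ78 piece determine its starting position modulo $2^k$, so at most $K$ pieces share them. As the pieces are closed under taking nonempty prefixes, all are shorter than $k+K$. Hence $L_{LZ}\ge(1-o(1))n$.

- **Relative error.** By (8), $L_{CTW}\le(1+o(1))L_{LZ}$ whenever $L_{LZ}$ is of larger order than $n(\log\log n)^3/\log n$. This range is nearly the largest possible. Lemma 5 with $K=\lfloor b/2\rfloor$ gives strings with $L_{LZ}\sim2n/\log n$ and $L_{CTW}\ge(\frac54-o(1))L_{LZ}$.

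- **Piecewise i.i.d. sources.** Let $P$ be piecewise i.i.d. with $m_0$ segments of arbitrary lengths. Cut the segments into words of length at most $k=\lceil\frac12\log_dn\rceil$, so that $m\le m_0+n/k$ and $S\le d\sqrt n$. Use $R(w)=P_{KT}(w)/(|w|(|w|+1))$ in (7). By (2) and concavity, $\sum_i-\log R(w_i)\le-\log P(x)+Cm\log(2n/m)$. Hence $\sup_{P,x}\log(P(x)/P_{CTW}(x))=o(n)$ whenever $m_0=o(n)$. For CTW, this gives the worst-case and uniform guarantees asked about in [1].

- **Repetitive strings.** If $x$ has $\zeta$ phrases in its LZ77 parsing, it has at most $\zeta k$ distinct substrings of length $k$. Its parsing into blocks of length $k$ then has $S\le(\zeta+1)k$ and $I\le\lceil n/k\rceil\log n$. If $\zeta\log n=o(n)$, we may choose $\log n\ll k\ll n/\zeta$ and obtain $L_{CTW}=o(n)$. We do not claim that CTW dominates LZ77 at positive rates.

- **Scope.** The upper bounds use CTW only through Lemma 1. They therefore hold for any fixed coin bias in $(0,1)$, with constants depending on the bias, and for the two-part code that sends the best tree and then uses KT at its leaves. The factor $(\log\log n)^{3/2}$ between (8) and (9) remains open.

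## 4 Auxiliary Results

**Lemma 1.** *Let $q$ be a $G$-predictor, let $E\subseteq\{1,\dots,n\}$, and put $g:=|G|+|E|$. Then*

$$L_{CTW}(x)\le\operatorname{loss}(q,\{1,\dots,n\}\setminus E)+Cg\log(2+n/g),\tag{19}$$

*and the last term is increasing in $g$.*

**Proof.** Monotonicity follows by differentiation. Let $q':=(1-\gamma)q+\gamma/d$ with $\gamma:=g/(g+n)$, and run $q'$ on the padded pasts.

All words of $G$ are shorter than $|G|$. For $t>|G|$, the padded and periodic pasts therefore have the same longest suffix in $G$. At most $g$ positions lie in $E$ or satisfy $t\le|G|$, and each costs at most $\log(d/\gamma)$. On the remaining positions, $q'$ loses at most $n\log(1+g/n)\le g\log e$ bits more than $q$.

Taking $D>|G|$ in (3), the tree $G$ has prior probability $2^{-|G|-|\partial G|}$. The predictor $q'$ is constant on each of its leaves. By (2) and concavity, replacing these constant distributions by KT estimators costs at most $C|\partial G|\log(2+n/|\partial G|)$. Adding the costs proves (19). ∎

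Next we recall the *fixed-share* mixture [14]. Finitely many experts $k$ issue distributions $p_{k,t}$ on $\mathcal A$. The mixture holds a probability vector $v_t$, predicts $p_t:=\sum_kv_t(k)p_{k,t}$, and updates by

$$v_{t+1}(k):=(1-\alpha)\frac{v_t(k)p_{k,t}(x_t)}{p_t(x_t)}+\alpha\pi_{t+1}(k).\tag{20}$$

Here $\alpha\le\frac12$, and the $\pi_t$ are prescribed probability vectors. If $p_t(x_t)=0$, the fraction is replaced by $v_t(k)$. After every update, $v_t\ge\alpha\pi_t$.

**Lemma 2.** *On an interval $B$ that starts at time $s$, the loss of the mixture is at most the loss of expert $k$ plus $\log(1/v_s(k))+2\alpha|B|$.*

**Proof.** We may assume that the bound is finite. Iterating (20) gives

$$1\ge v_s(k)(1-\alpha)^{|B|}\prod_{t\in B}\frac{p_{k,t}(x_t)}{p_t(x_t)}.$$

Take logarithms and use $-\log(1-\alpha)\le2\alpha$. ∎

The next two lemmas are stated in the setting of Step 1 of the proof of Theorem 2. For $i=0,1$, let

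$$F_i:=\{w:|w|<\Lambda,\ N(w)\ge M_i\}.$$

These sets are factor-closed, and $|F_i|\le\Lambda n/M_i$.

**Lemma 3.** *There are a factor-closed set $G_1$ of words shorter than $2\Lambda$, with $|G_1|\le\max\{1,\Lambda n/M_0\}$, and a $G_1$-predictor $q_1$ such that*

$$\operatorname{loss}(q_1,J_1)\le I^*+\frac{nr}j+2\sigma n\log\frac2\sigma.\tag{21}$$

**Proof.** If $M_1>n$, then $J_1$ is empty, and we take $G_1=\{\varnothing\}$ with the uniform predictor. Assume that $M_1\le n$.

*Construction.* On a block of $j$ consecutive times, run fixed share with experts $k=0,\dots,\Lambda-1$, uniform initial weights and $\alpha=\sigma$. At step $i\in\{0,\dots,j-1\}$ of the block, expert $k$ reads the suffix $w$ of the current past that has length $(k+i)\bmod\Lambda$. It predicts $a\mapsto N(wa)/N(w)$ if $w\in F_1$, and predicts uniformly otherwise. At each step, $\pi$ is the point mass on the expert that reads the empty word.

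For an arbitrary past $z$, let $q^{[i]}(\cdot|z)$ be the prediction of this scheme if its block began $i$ steps ago. Define

$$q_1:=\frac1j\sum_{i=0}^{j-1}q^{[i]},\qquad G_1:=\{wy:w\in F_1,\ |y|<j\}.$$

*Size.* The set $G_1$ is factor-closed, its words are shorter than $2\Lambda$, and $|G_1|\le d^j|F_1|\le\Lambda n/M_0$.

Write $z=z'y$ with $|y|=i$. By (4), $q^{[i]}(\cdot|z)$ depends only on $F_1(z')$ and $y$. The word $F_1(z')y$ lies in $G_1$, so it is a suffix of $G_1(z)$. Both $y$ and $F_1(z')$ can therefore be read from $G_1(z)$. Hence $q_1$ is a $G_1$-predictor.

*Loss.* Fix a phase $\phi$, and let blocks start at all integer times congruent to $\phi$ modulo $j$. The frequent positions of a piece form an initial interval of that piece. Split these intervals at the block starts.

On each resulting interval, one expert reads exactly $u_t\in F_1$ throughout. Its losses are the corresponding terms of (10) for the new parsing. These terms are nonnegative and sum to $I^*$ over all positions.

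If the interval begins at a block start, this expert has initial weight $1/\Lambda=2^{-r}$. Otherwise the interval begins at the start of a piece, where the expert reads the empty word and has weight at least $\sigma$. By Lemma 2, the total loss on $J_1$ is at most

$$I^*+r\cdot\#\{\text{block starts in }[1,n]\}+2\sigma n\log(1/\sigma)+2\sigma n.$$

Averaged over $\phi$, the number of block starts is $n/j$, and the prediction at each time is $q_1$. Convexity of $-\log$ gives (21). ∎

**Lemma 4.** *There are a suffix-closed set $G_2$ with $|G_2|\le\max\{1,6n/\Lambda\}$ and a $G_2$-predictor $q_2$ such that*

$$\operatorname{loss}(q_2,J)\le\operatorname{loss}(q_1,J_1)+(r+1)(5\nu r+4n/\Lambda).\tag{22}$$

**Proof.** If $M_0>n$, then $J$ is empty, and we take $G_2=\{\varnothing\}$ with the uniform predictor. Assume that $M_0\le n$, so that $\varnothing\in F_0$.

The *greedy continuation* of a word $w$ is the string $a_1a_2\cdots$ defined by $a_{i+1}:=\hat a(wa_1\cdots a_i)$. If $s$ lies in a run, then $u_s\in F_0$, and the symbols from position $s$ to the end of the run follow the greedy continuation of $u_s$.

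*Construction.* Fix a phase $\phi$ modulo $\Lambda$. For $i=0,\dots,r$, the blocks of level $i$ have length $2^i$ and start at the times congruent to $\phi$ modulo $2^i$. Level $-1$ predicts with $q_1$.

On a level-$i$ block that starts at time $s$, level $i$ runs fixed share with the following experts.

- The *base expert* copies the prediction of level $i-1$.
- For $0\le k<\Lambda$, expert $k$ reads the length-$k$ suffix $w$ of the past at time $s$. It is *awake* if $w\in F_0$ and the symbols seen so far in the block are a prefix of the greedy continuation of $w$. When awake, it puts all its mass on the next symbol of that continuation. Otherwise it copies level $i-1$.

The initial weights and all vectors $\pi_t$ give mass $1-1/\Lambda$ to the base expert and $\Lambda^{-2}$ to each other expert. We take $\alpha=1/\Lambda$.

For an arbitrary past $z$ and $0\le p<\Lambda$, let $q^{[p]}(\cdot|z)$ be the prediction of level $r$ if its current block began $p$ steps ago. Put $q_2:=\Lambda^{-1}\sum_pq^{[p]}$.

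*Size.* The set $G:=G_1\cup F_0$ is factor-closed, its words are shorter than $2\Lambda$, and $|G|\le2\Lambda n/M_0$. Consider all words $vy$ such that $v\in G$, $|y|<\Lambda$, and $y$ is a prefix of the greedy continuation of some suffix $w\in F_0$ of $v$. Let $G_2$ be the set of all suffixes of these words. Counting the choices of $v$, $w$, $|y|$ and the suffix gives

$$|G_2|\le|G|\cdot\Lambda\cdot\Lambda\cdot3\Lambda\le6n/\Lambda.$$

We show that each $q^{[p]}$ is a $G_2$-predictor. Given $z$ and $0\le h<\Lambda$, write $z=z'y$ with $|y|=h$. Call $h$ *live* if $y$ is a prefix of the greedy continuation of some suffix $w\in F_0$ of $z'$. In that case $w$ is a suffix of $G(z')$. Hence $G(z')y$ lies in $G_2$ and is a suffix of $G_2(z)$. It follows that $G_2(z)$ determines which $h$ are live, and determines $y$ and $G(z')$ for every live $h$.

The current level-$i$ block began $h_i:=p\bmod2^i$ steps ago, and $h_0=0$ is live. Let $i$ be the highest level for which $h_i$ is live, and write $z=z'y$ with $|y|=h_i$. No expert at a higher level is awake. Whatever the weights at those levels, level $r$ therefore predicts exactly as level $i$ does.

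Since the blocks are nested, the prediction of level $i$ depends only on $y$ and on the words $G(z'y')$ for prefixes $y'$ of $y$. By (4), these are determined by $y$ and $G(z')$, and hence by $G_2(z)$.

*Loss.* Fix $\phi$. Partition each run into the maximal blocks that it contains, and call these blocks *selected*. A run has length at most $\Lambda$, so it has at most two selected blocks per level.

Let $J^{(i)}$ be $J$ with the selected blocks of levels greater than $i$ removed. Thus $J^{(-1)}=J_1$ and $J^{(r)}=J$. Let $\ell_i$ be the loss of level $i$ on $J^{(i)}$. A level-$i$ block $B$ falls under exactly one of three cases.

1. $B$ lies inside a selected block of a higher level. Then it meets neither $J^{(i)}$ nor $J^{(i-1)}$.
2. $B$ is selected. If it starts at $s$, the expert that reads $u_s$ has zero loss on $B$. By Lemma 2, level $i$ loses at most $2r+2|B|/\Lambda$ on $B$.
3. Otherwise, $B\cap J^{(i)}=B\cap J^{(i-1)}=B\cap J$. Apply Lemma 2 with the base expert to each maximal interval $B'$ of this set. The excess loss over level $i-1$ is at most $4|B'|/\Lambda$ if $B'$ starts where $B$ does. If not, the excess is at most $r+4|B'|/\Lambda$, and $B'$ starts a maximal interval of $J$.

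At each level there are at most $2\nu$ selected blocks, and $J$ has at most $\nu$ maximal intervals. Therefore

$$\ell_i\le\ell_{i-1}+5\nu r+4n/\Lambda.$$

Iterating over $i=0,\dots,r$, averaging over $\phi$ and using convexity of $-\log$ proves (22). ∎

The last two lemmas use a common construction. Given a set of binary words of length $h$, let $m$ be the number of their distinct nonempty prefixes, and let $m_k$ be the number of these prefixes of length $k$. Let $\mathcal X$ consist of the strings obtained by concatenating all $m$ prefixes in some order of nondecreasing length.

All strings in $\mathcal X$ have the same length, and their LZ78 pieces are exactly these prefixes. In particular, $L_{LZ}(x)\le m\log m+2m$ on $\mathcal X$. By $m_k!\ge(m_k/e)^{m_k}$ and convexity,

$$\log|\mathcal X|=\sum_k\log m_k!\ge m\log\frac m{eh}\ge L_{LZ}(x)-m\log(4eh),\qquad x\in\mathcal X.\tag{23}$$

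**Lemma 5.** *Let $b,K$ be integers with $\sqrt b\le K\le b/2$. As $b\to\infty$, there is a binary string $x$ with $m\sim K2^b$ LZ78 pieces and length $n\sim(2K^2+b)m$ such that*

$$L_{CTW}(x)-L_{LZ}(x)\ge(\tfrac12-o(1))\,mK.$$

**Proof.** Put $\ell:=2K$, and form $\mathcal X$ from the $2^b$ words

$$a_10^\ell a_20^\ell\cdots a_K0^\ell\;y\;a_1a_2\cdots a_K,\qquad a\in\{0,1\}^K,\ y\in\{0,1\}^{b-K}.\tag{24}$$

Their length is $h=2K^2+K+b$. The last $K$ lengths contribute $K2^b$ prefixes. All other lengths together contribute at most $(\ell+1)2^{K+1}+2^{b+1}=O(2^b)$. This gives the stated asymptotics for $m$ and $n$.

Call a position of $x\in\mathcal X$ a *copy position* if it holds one of the last $K$ symbols of a word (24). The copy positions, and the earlier positions that they copy, are the same for all $x\in\mathcal X$.

Group the copy positions into *cells* indexed by $(i,y,(a_k)_{k\ne i})$. A cell contains the positions that hold the copy of $a_i$ in prefixes of the two words with this index. It has $2(K-i+1)$ positions, of which half hold $0$ and half hold $1$. At all of them, the past ends in the word

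$$v=0^\ell a_{i+1}0^\ell\cdots a_K0^\ell\;y\;a_1\cdots a_{i-1},\qquad|v|=(K-i+1)\ell+b-1.$$

By (3), $P_{CTW}$ is a mixture of tree sources, with random tree $\mathbf G$ and random parameters at the leaves. For each cell, let $H$ be the event that the $\ell$ longest suffixes of $v$ all show heads. Then $\Pr[H]=4^{-K}$.

These events are independent, because different cells use disjoint sets of coins. Indeed, for different $i$ the suffixes have different lengths, and for equal $i$ each suffix contains the full index of its cell.

If $H$ fails, then $v\notin\mathbf G$, so all positions of the cell share one leaf. The product of their conditional probabilities is then at most $4^{-(K-i+1)}$. For every tree source and every $x\in\mathcal X$, the product of the conditional probabilities at all copy positions is therefore at most

$$Y:=\prod_{\text{cells}}\big(4^{-(K-i+1)}+\mathbb 1_H\big),$$

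which does not depend on $x$.

The product at the remaining positions sums to at most one over $x\in\mathcal X$. To see this, note that it is the probability of $x$ under the process that draws those symbols from the tree source and fills the copy positions by copying. There are $2^{b-1}$ cells for each $i$, so

$$\sum_{x\in\mathcal X}P_{CTW}(x)\le\mathbb E[Y]\le\prod_{i=1}^K\big(2\cdot4^{-(K-i+1)}\big)^{2^{b-1}}=2^{-2^{b-1}K^2}.\tag{25}$$

Some $x\in\mathcal X$ thus has $L_{CTW}(x)\ge\log|\mathcal X|+2^{b-1}K^2$. The claim follows from (23), since $\log(4eh)=O(\log b)=o(K)$. ∎

**Lemma 6.** *There are arbitrarily long binary strings $x'$ with $\min_kL_k(x')\ge L_{LZ}(x')+|x'|/30$.*

**Proof.** Form $\mathcal X$ from the words $y0^by$ with $y\in\{0,1\}^b$. Its strings have $m\sim2b2^b$ pieces and length $n\sim4b^22^b$. The second occurrences of $y$ account for $T:=2^{b-1}b(b+1)\sim n/8$ copy positions.

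The $2b-1$ symbols before the copy of $y_i$ do not depend on $y_i$. For $k<2b$, the copy positions in each cell $(i,(y_l)_{l\ne i})$ therefore share their order-$k$ context, and half of them hold each symbol. Arguing as for (25) gives $\sum_{x\in\mathcal X}P_k(x)\le2^{-T}$. For all other $k$, this sum is at most one.

Averaging $\sum_{k=0}^{2n}2^{T\mathbb 1[k<2b]}P_k(x)$ over $\mathcal X$ and using (23), we find one $x\in\mathcal X$ such that

$$L_k(x)\ge L_{LZ}(x)+T\,\mathbb 1[k<2b]-o(n),\qquad0\le k\le2n.\tag{26}$$

Let $x':=xV$, where $V$ consists of $n$ independent Bernoulli$(\frac13)$ symbols, with law $p$ and entropy $h_0<0.92$ per symbol. Orders above $2n$ give the same code length on $x'$ as order $2n$. With probability tending to one, the following three statements hold.

1. For every $k\le2n$, the $k$-KT code spends at least $h_0n-o(n)$ bits on $V$. This follows from the law of large numbers, the bound $\Pr[P_k(V|x)\ge n^2p(V)]\le n^{-2}$ and a union bound.
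2. For every $k\ge2b$, it spends at least $n-o(n)$ bits on $V$. Indeed, a length-$2b$ context inside $V$ equals an earlier context with probability at most $2n(2/3)^{2b}=o(1)$. A symbol in a new context costs one bit.
3. LZ78 spends at most $h_0n+o(n)$ bits on $V$. Its $m_V=O(n/\log n)$ complete pieces in $V$ are distinct, and each costs at most $\log n+O(1)$ bits. Gibbs' inequality with the distribution $p(w)/(|w|(|w|+1))$ gives $m_V\log m_V\le-\log p(V)+o(n)$, and $m_V\log(n/m_V)=o(n)$.

Combining these statements with (26) gives

$$\min_kL_k(x')-L_{LZ}(x')\ge\big(\min\{\tfrac18,1-h_0\}-o(1)\big)n.$$

For large $b$, this exceeds $2n/30=|x'|/30$. ∎
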